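\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\title{Hamiltonian Learning via a Sine Series and Grover Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
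We give an elementary proof of the theorem of Castaneda and Wiebe that the $M$ coefficients of a Hamiltonian can be learned to error $\epsilon$ in the $2$-norm from $\widetilde{\cO}(M/(t\epsilon))$ controlled queries to $U=e^{-iHt}$ and its inverse. The proof uses one interference measurement, the Fourier series of a smoothed sawtooth, and the fact that two reflections make a rotation. It needs no singular value transformation, gradient estimation, phase estimation or classical shadows. The resulting bound is $\cO(M\log(2/\delta)/(t\epsilon))$ for failure probability $\delta$, with no further logarithms. The two other main theorems of Castaneda and Wiebe follow along the way, and their $\widetilde{\cO}(M/(t^2\epsilon^2))$ bound turns out not to need the inverse.
\end{abstract}

\tableofcontents

\section{Introduction}

Calibrating or certifying a quantum device often comes down to finding the generator of its dynamics. Castaneda and Wiebe~\cite{CW} showed that this can be done at a cost nearly linear in both the number of Hamiltonian terms and the inverse error, using evolution for a single fixed time. The terms need not be local, and need not even be Pauli operators.

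Their proof passes through several advanced algorithms. The quantum singular value transformation (QSVT)~\cite{GSLW} turns $U=e^{-iHt}$ into an approximate block-encoding of $H$. Fixed-point amplitude amplification~\cite{YLC} then prepares a ``pseudo-Choi state'', and a mean estimation algorithm built on quantum gradient estimation~\cite{Huggins} reads the coefficients from it. Their two other main theorems use classical shadows~\cite{HKP}.

Two observations make these tools unnecessary. First, $H$ is a fixed linear combination of the powers of $U$, with rapidly decaying weights. We can therefore measure each power separately and take the logarithm afterwards, as a classical weighted sum. Second, an estimate of a vector of amplitudes can be improved by subtracting it, magnifying the remainder with ordinary Grover iterations, and measuring coarsely. This refinement scheme is known~\cite{CGW}, with QSVT used to make the magnification linear. But each round only has to gain a constant factor, and for that the sine function is already linear enough.

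Section~\ref{sec:results} states the results. Sections~\ref{sec:choi}, \ref{sec:unitary} and~\ref{sec:grover} each prove one lemma and one theorem. Section~\ref{sec:applications} discusses implementation and credits prior work, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statements and Summary of Results}\label{sec:results}

We use the problem and the access model of~\cite{CW}.

\begin{definition}[Hamiltonian Learning Problem]\label{def:problem}
Let $d=2^n$, and let $H_0,\dots,H_{M-1}$ be known Hermitian unitaries on $n$ qubits with $d^{-1}\Tr(H_lH_m)=\delta_{lm}$. Let $H=\sum_m c_mH_m$, where $\vc\in\mathbb{R}^M$ is unknown. Given $\epsilon>0$ and $\delta\in(0,1)$, the task is to output $\hat{\vc}$ with $\norm{\hat{\vc}-\vc}_2\le\epsilon$, except with probability at most $\delta$.
\end{definition}

A \emph{query} is a controlled application of $U=e^{-iHt}$ or $U^\dagger$, for a fixed known $t>0$. Known operations cost no queries. A query with several controls counts as one, since the AND of the controls can be computed into an ancilla. All errors in vectors are measured in the $2$-norm.

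Let $\ket{\Phi}=d^{-1/2}\sum_i\ket{i}\ket{i}$, and write $\ket{A}:=(A\otimes\Id)\ket{\Phi}$ for an operator $A$. Then
\begin{equation}\label{eq:inner}
\braket{A}{B}=d^{-1}\Tr(A^\dagger B).
\end{equation}
The \emph{coordinates} of a vector $\ket{\psi}$ along orthonormal vectors $\ket{e_0},\dots,\ket{e_{M-1}}$ are the numbers $\braket{e_m}{\psi}$. We do not require $\ket{\psi}$ to lie in their span. By~\eqref{eq:inner} the vectors $\ket{H_m}$ are orthonormal, and $\ket{H}$ has coordinates $\vc$ along them. The \emph{pseudo-Choi state} of~\cite{CW} is
\[
\ket{\psi_c}=\frac{\ket{H}\ket{0}+\ket{\Phi}\ket{1}}{\alpha},
\qquad \alpha=\sqrt{1+\norm{\vc}_2^2}.
\]

\subsection{Main Results}

The following statements imply Theorems 3, 4 and 5 of~\cite{CW} respectively, both in their general $M$-term form and in the $k$-local case $M\in\cO(n^k)$. The last is the main theorem.

\begin{theorem}[Learning from Pseudo-Choi States]\label{thm:choi}
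The Hamiltonian learning problem can be solved with $\cO(\alpha^4M\log(2/\delta)/\epsilon^2)$ copies of $\ket{\psi_c}$.
\end{theorem}

\begin{theorem}[Learning from Forward Evolution]\label{thm:forward}
If $t\norm{H}\le2$, the Hamiltonian learning problem can be solved by non-adaptive experiments that make $\cO(M\log(2/\delta)/(t^2\epsilon^2))$ queries to $U$ and none to $U^\dagger$.
\end{theorem}

\begin{theorem}[Learning from Forward and Backward Evolution]\label{thm:main}
If $t\norm{H}\le2$, the Hamiltonian learning problem can be solved with
\[
\cO\left(\frac{M\log(2/\delta)}{t\epsilon}\right)
\]
queries to $U$ and $U^\dagger$.
\end{theorem}

The hypothesis $t\norm{H}\le2$ includes the range $t\norm{H}\le1/2$ of~\cite{CW}.

Beyond linear algebra and elementary Fourier series, we use two textbook tail bounds. McDiarmid's inequality~\cite{McD} says that if $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $b$, then $\Pr(F\ge\E F+s)\le e^{-2s^2/(Nb^2)}$ for $s>0$. The Chernoff bound~\cite{MU}, needed only for Theorem~\ref{thm:choi}, says that the mean $\hat p$ of $N$ independent Bernoulli($p$) variables satisfies $\Pr(|\hat p-p|\ge\gamma p)\le2e^{-Np\gamma^2/3}$ for $0<\gamma<1$.

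\section{Learning from Copies of a State}\label{sec:choi}

Every measurement of amplitudes in this paper interferes the unknown vector with a uniform superposition.

\begin{lemma}[Reading Coordinates by Interference]\label{lem:read}
Let $\ket{e_0},\dots,\ket{e_{M-1}}$ be known orthonormal vectors and let $\ket{\mu}=M^{-1/2}\sum_m\ket{e_m}$. Let $\ket{\varphi}\ket{0}+\beta\ket{\mu}\ket{1}$ be a unit vector, where $\beta\ge0$ and $\ket{\varphi}$ has coordinates $\vz\in\mathbb{C}^M$. For $0<\eta\le1$, we can estimate $\beta\vz$ to error $\eta$, with failure probability at most $\delta$, from $\cO(M\log(2/\delta)/\eta^2)$ copies.
\end{lemma}

\begin{proof}
Measure the last qubit in the $X$ or $Y$ basis, chosen by a fair coin. Label the outcome $(\sigma\ket{0}+\ket{1})/\sqrt2$ by $\sigma\in\{\pm1,\pm i\}$. Measure the other register with the projectors $\proj{e_m}$ and the complement of their sum. Then
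\[
\Pr(m,\sigma)=\frac14\Big|\bar\sigma z_m+\frac{\beta}{\sqrt M}\Big|^2,
\qquad\text{so}\qquad
\sum_\sigma\sigma\Pr(m,\sigma)=\frac{\beta z_m}{\sqrt M},
\]
because $\sum_\sigma\sigma=\sum_\sigma\sigma^2=0$. Record the vector $Z\in\mathbb{C}^M$ whose only nonzero entry is $\sigma\sqrt M$ in position $m$, or $Z=0$ for the complementary outcome. Thus $\E Z=\beta\vz$ and $\norm{Z}_2\le\sqrt M$.

Let $F$ be the distance from $\beta\vz$ to the mean of $N$ independent records. Variances add, so $\E F\le\sqrt{M/N}$. Changing one record changes $F$ by at most $2\sqrt M/N$. For $N\ge8M\ln(2/\delta)/\eta^2$ we have $\E F\le\eta/2$, and McDiarmid's inequality gives $\Pr(F>\eta)\le e^{-N\eta^2/(8M)}\le\delta$.
\end{proof}

If a circuit $W$ prepares $\ket{\psi}=W\ket{0}$, then one controlled call prepares $(\ket{\psi}\ket{0}+\ket{\mu}\ket{1})/\sqrt2$. For this state, $\beta\vz$ is half the coordinate vector of $\ket{\psi}$. So Lemma~\ref{lem:read} also estimates the coordinates of $\ket{\psi}$ to error $\eta$ with $\cO(M\log(2/\delta)/\eta^2)$ controlled calls to $W$. Later sections use it in this form.

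\begin{proof}[Proof of Theorem~\ref{thm:choi}]
We may assume $\epsilon<\alpha$, since otherwise $\hat{\vc}=0$ works. Put $p=\alpha^{-2}$ and $\ket{e_m}=\ket{H_m}$. Controlled on the last qubit of $\ket{\psi_c}$, apply a known unitary taking $\ket{\Phi}$ to $\ket{\mu}$. Lemma~\ref{lem:read} then gives $\vy$ with $\norm{\vy-p\vc}_2\le p\epsilon/4$. On fresh copies, measure the last qubit, which is $1$ with probability $p$. The Chernoff bound gives a frequency $\hat p$ with $|\hat p-p|\le p\epsilon/(4\alpha)$. Each step needs $\cO(\alpha^4M\log(2/\delta)/\epsilon^2)$ copies for failure probability $\delta/2$. Since $\norm{\vc}_2\le\alpha$,
\[
\norm{\vy/\hat p-\vc}_2
\le\frac{\norm{\vy-p\vc}_2+|p-\hat p|\,\norm{\vc}_2}{\hat p}
\le\frac{p\epsilon/2}{3p/4}<\epsilon .
\]
Output the real part of $\vy/\hat p$. The value of $\alpha$ is used only to set the number of copies, and any known upper bound can take its place.
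\end{proof}

\section{Learning from Powers of the Time Evolution}\label{sec:unitary}

A scalar identity replaces the block-encoded logarithm.

\begin{lemma}[A Sine Series for the Identity Function]\label{lem:sine}
For $|x|\le2$,
\[
x=\sum_{j\ge1}w_j\sin(jx),
\qquad\text{where}\qquad
w_j=\frac{2(-1)^{j+1}}{j}\left(\frac{\sin(j/4)}{j/4}\right)^{4}\in\cO(j^{-5}).
\]
\end{lemma}

\begin{proof}
The $2\pi$-periodic sawtooth equal to $x$ on $(-\pi,\pi)$ has sine coefficients $2(-1)^{j+1}/j$. Averaging over the window $[x-\frac14,x+\frac14]$ multiplies the $j$th coefficient by $\sin(j/4)/(j/4)$, and it leaves linear functions unchanged. Four such averages give a continuous function with coefficients $w_j$ that equals $x$ for $|x|<\pi-1$. Its Fourier series converges absolutely, and hence converges to it.
\end{proof}

Let $\vz^{(j)}$ be the coordinate vector of the ordinary Choi state $\ket{U^j}$ along the $\ket{H_m}$. This state is prepared exactly with $j$ queries. We have $U^j=\cos(jtH)-i\sin(jtH)$, and a product of two Hermitian matrices has real trace. So~\eqref{eq:inner} gives $\im z^{(j)}_m=-d^{-1}\Tr(H_m\sin(jtH))$. Applying Lemma~\ref{lem:sine} to the eigenvalues of $tH$ yields
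\begin{equation}\label{eq:linear}
\vc=-\frac1t\sum_{j\ge1}w_j\im\vz^{(j)}.
\end{equation}
High powers cost more queries, but their weights are small, so rough estimates of them suffice. Put $K=\sum_jj^3|w_j|$, a finite absolute constant, and set
\begin{equation}\label{eq:budget}
\eta_j=\frac{j^3t\epsilon}{K},\qquad \delta_j=\frac{\delta}{2j^2}.
\end{equation}

\paragraph{The learning algorithm.}
\begin{enumerate}
\item For each of the finitely many $j$ with $\eta_j<1$, find an estimate $\hat{\vz}^{(j)}$ of $\vz^{(j)}$ with error $\eta_j$ and failure probability $\delta_j$. For all other $j$, set $\hat{\vz}^{(j)}=0$.
\item Return $\hat{\vc}=-t^{-1}\sum_jw_j\im\hat{\vz}^{(j)}$.
\end{enumerate}
The zero estimates also have error at most $\eta_j$, since $\norm{\vz^{(j)}}_2\le1$. Hence, except with probability $\sum_j\delta_j<\delta$,
\begin{equation}\label{eq:correct}
\norm{\hat{\vc}-\vc}_2\le\frac1t\sum_j|w_j|\eta_j=\epsilon .
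\end{equation}
Theorems~\ref{thm:forward} and~\ref{thm:main} differ only in how Step 1 is carried out.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Use Lemma~\ref{lem:read} in Step 1. The experiments are fixed in advance and use only controlled powers of $U$. By~\eqref{eq:budget}, the number of queries is
\[
\sum_j j\cdot\cO\left(\frac{M\log(2/\delta_j)}{\eta_j^2}\right)
=\cO\bigg(\frac{M}{t^2\epsilon^2}\sum_j\frac{\log(4j^2/\delta)}{j^5}\bigg)
=\cO\left(\frac{M\log(2/\delta)}{t^2\epsilon^2}\right).\qedhere
\]
\end{proof}

\section{Hamiltonian Learning via Grover Rotations}\label{sec:grover}

With access to inverses, we can magnify the error of the current estimate before measuring it. Lemma~\ref{lem:read} is then needed only at constant accuracy.

\begin{lemma}[Refining Coordinates by Rotation]\label{lem:refine}
Let $\ket{\psi}=W\ket{0}$ have coordinates $\vz$ along known orthonormal vectors $\ket{e_0},\dots,\ket{e_{M-1}}$. For $0<\eta<1$, we can estimate $\vz$ to error $\eta$, with failure probability at most $\delta$, using $\cO(M\log(2/\delta)/\eta)$ controlled calls to $W$ and $W^\dagger$.
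\end{lemma}

\begin{proof}
Suppose we know $\vx$ in the unit ball of $\mathbb{C}^M$ with $\norm{\vz-\vx}_2\le1/q$, where $q$ is an odd positive integer. The following round reduces the error to $1/(3q)$.

\emph{Subtract.} Choose a known unit vector $\ket{v}$ with coordinates $\vx$. (If the $\ket{e_m}$ span the whole space, first append an idle qubit to make room.) One controlled call to $W$ prepares
\[
\ket{\chi}=\frac{\ket{\psi}\ket{0}-\ket{v}\ket{1}}{\sqrt2},
\]
whose coordinates along $\ket{f_m}:=\ket{e_m}\ket{+}$ are $(\vz-\vx)/2$. Write $(\vz-\vx)/2=\vu\sin\theta$ with $\norm{\vu}_2=1$ and $0\le\theta\le\pi/2$. Then $q\theta\le\frac{\pi}{2}q\sin\theta\le\frac{\pi}{4}$.

\emph{Rotate.} Let $Q=\sum_m\proj{f_m}$. We have $\ket{\chi}=\sin\theta\ket{g}+\cos\theta\ket{b}$, where $\ket{g}=\sum_mu_m\ket{f_m}$ and $\ket{b}$ is a unit vector with $Q\ket{b}=0$. On the plane of $\ket{b}$ and $\ket{g}$, the operator
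\[
G=(2\proj{\chi}-\Id)(\Id-2Q)
\]
reflects across $\ket{b}$ and then across $\ket{\chi}$, so it rotates by $2\theta$. Thus $G^{(q-1)/2}\ket{\chi}$ has coordinates $\vu\sin(q\theta)$ along the $\ket{f_m}$. To reflect across $\ket{\chi}$, we undo its preparation, reflect across $\ket{0}$, and redo the preparation. The rotated state therefore costs $q$ calls.

\emph{Measure.} Use Lemma~\ref{lem:read} to find $\vy$ within $1/12$ of $\vu\sin(q\theta)$. For failure probability $\delta'$, this takes $\cO(qM\log(2/\delta'))$ calls. Both $\sin(q\theta)$ and $q\sin\theta$ lie between $q\theta-(q\theta)^3/6$ and $q\theta$, so they differ by at most $(\pi/4)^3/6<1/12$. Hence
\[
\Big\lVert\vy-\frac q2(\vz-\vx)\Big\rVert_2\le\frac16,
\qquad\text{that is,}\qquad
\Big\lVert\Big(\vx+\frac2q\vy\Big)-\vz\Big\rVert_2\le\frac1{3q}.
\]
Replace $\vx$ by the point of the unit ball nearest to $\vx+2\vy/q$. This projection does not increase the distance to $\vz$, which lies in the ball.

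Start from $\vx=0$ and run the round with $q=3^r$ for $r=0,\dots,R-1$, where $R=\lceil\log_3(1/\eta)\rceil$. Give round $r$ failure probability $2^{r-R}\delta$. These probabilities sum to less than $\delta$, and if all rounds succeed the final error is at most $3^{-R}\le\eta$. Whether or not they succeed, the number of calls is, with $s=R-r$,
\[
\cO\bigg(3^RM\sum_{s=1}^{R}3^{-s}\log\frac{2^{s+1}}{\delta}\bigg)
=\cO\left(\frac{M\log(2/\delta)}{\eta}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Lemma~\ref{lem:refine} in Step 1 of the learning algorithm, with $W$ the circuit that prepares $\ket{U^j}$. Correctness is~\eqref{eq:correct}. Each call to $W$ or $W^\dagger$ costs $j$ queries, so by~\eqref{eq:budget} the total is
\[
\sum_j j\cdot\cO\left(\frac{M\log(2/\delta_j)}{\eta_j}\right)
=\cO\bigg(\frac{M}{t\epsilon}\sum_j\frac{\log(4j^2/\delta)}{j^2}\bigg)
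=\cO\left(\frac{M\log(2/\delta)}{t\epsilon}\right).\qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Pauli Hamiltonians and Incomplete Models}

The algorithms are computationally efficient when the $H_m$ are Pauli strings of any weight. The $\ket{H_m}$ are then Bell basis states up to known phases. In that basis, $\ket{\mu}$ and $\ket{v}$ can be taken to have at most $M+1$ nonzero amplitudes, and $Q$ tests membership in a list of $M$ strings. The circuits therefore need $\cO(n)$ qubits and $\mathrm{poly}(n,M)$ one- and two-qubit gates per query. The classical work consists of averaging, rescaling and adding vectors of length $M$.

Theorems~\ref{thm:forward} and~\ref{thm:main} also tolerate an incomplete list of terms, since their proofs never use that $H$ lies in the span of the $H_m$. For any Hermitian $H$ with $t\norm{H}\le2$, the same algorithms estimate the coefficients $c_m=d^{-1}\Tr(H_mH)$ with the same guarantees.

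\subsection{Prior Work}

We first compare with other routes to the main theorem. Zhao~\cite{Zhao} streamlines the pseudo-Choi method and adds a bootstrap on the residual Hamiltonian, while keeping QSVT and classical shadows. Another route is to feed the block-encoded logarithm of~\cite{GSLW} into the pure-state tomography of van Apeldoorn et al.~\cite{ACGN} or of Chen, Gily\'en and de Wolf~\cite{CGW}. This is quick to state, but a full proof contains QSVT, a polynomial approximation of $\arcsin$, and either gradient estimation or linearized amplitude amplification. It must also track the error of the approximate state preparation. In our proof every state is prepared exactly and~\eqref{eq:linear} is an identity.

Two recent papers obtain comparable scaling from forward evolution alone, in special cases. Shin and Tong~\cite{ST} treat sparse Pauli Hamiltonians of constant locality, using eigenphase perturbation theory, extrapolation, phase estimation and compressed sensing. He et al.~\cite{He} treat the full Pauli basis at high precision, using covariant unitary estimation and interpolation. Neither result covers an arbitrary family of $M$ terms at cost linear in $M$.

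Our ingredients have clear precedents. Tomography by interference with a reference state appears in~\cite{KP,ACGN}, and Lemma~\ref{lem:read} is a bare form of the unbiased tomography of~\cite[Section 3.2]{CGW}. The closest earlier argument is~\cite[Section 3.3]{CGW}, which contains the scheme of subtracting, amplifying and measuring, and credits iterative refinement to Gily\'en. Lemma~\ref{lem:refine} follows that scheme, with the plain rotation of~\cite{BHMT} in place of linearized amplification. The geometric schedule of failure probabilities is familiar from~\cite{KLY,HKOT}.

Recovering Hamiltonian coefficients as linear combinations of data from several evolution times is also established. It is done by polynomial interpolation in~\cite{Franca,Gu,Caro}, and with smooth Fourier kernels by Zhou and Gong~\cite{ZG}, who obtain $1/\epsilon^2$ scaling for Pauli coefficients without inverses or control. Odake et al.~\cite{Odake} use smooth periodic extensions to bound the cost of high frequencies, and the sawtooth expansion of $\log U$ is used for optimal control in~\cite{Saw}. Our contribution is to combine~\eqref{eq:linear}, the budget~\eqref{eq:budget} and plain Grover rotations into a short complete proof, which also removes the logarithmic factors in $M$ and $1/(t\epsilon)$.

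\section{Conclusion and Outlook}\label{sec:conclusion}

The three main theorems of~\cite{CW} follow, in slightly stronger form, from three elementary lemmas. We have not revisited the supplementary results of that paper on $\infty$-norm learning of exponentially many terms, on estimating the size of unlisted terms, or on noisy resource states. Backward evolution enters our argument only through the reflection across $\ket{\chi}$. It would be interesting to know whether Theorem~\ref{thm:main} holds without it for every family of terms.

\end{document}
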